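\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage{enumitem}
\usepackage{microtype}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}

\title{Do Harmonic Weights Require Random Concentration? Exact Solutions and Sharp Lower Bounds for Independent Candidate Strengths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The harmonic weights $(kH_n)^{-1}$ of the positions on an open list of $n$ candidates have been derived, approximately, as expected ordered vote shares under a Dirichlet model with a random concentration parameter. We ask what can be achieved without such a parameter, when votes are proportional to independent and identically distributed candidate strengths. If the distribution of strengths may depend on $n$, the error can be removed altogether. We prove that for every sufficiently large $n$ there is a distribution under which all $n$ expected ordered shares are exactly harmonic. The same holds for the weights generated by the random-concentration model itself. If one distribution has to serve all lengths, its total variation distance $d_n$ from the harmonic weights satisfies $d_n\log n\to\infty$, and $d_n\ge(1-\varepsilon)\log\log n/\log n$ for every $\varepsilon>0$ outside a set of lengths of logarithmic density zero. Neither bound can be improved. In particular, the Pareto distribution of index one attains the second one, including the constant.
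\end{abstract}

\section{Introduction}

\subsection{Motivation}

A weighted count of the candidates on an open list needs a weight for each position. \citet{SB26} propose to use the share of the list vote that the $k$-th strongest candidate can expect, and they ask which models of the vote make that share proportional to $1/k$. They find that a symmetric Dirichlet distribution with a fixed parameter fits poorly. They then give the total concentration a scale-invariant prior and pass to the limit of an unbounded list. Over at most one hundred leading positions, the resulting weights are 1.4 to 3.4 percent away from the harmonic ones.

Their analysis suggests that uncertainty about concentration is what produces harmonic weights. Yet the models without such uncertainty that they examine on finite lists are of one kind. In each, every candidate draws a strength independently from a common distribution, and votes are proportional to strengths, as in the choice model of \citet{Luce59}. Gamma strengths give the Dirichlet family, and lognormal strengths give their benchmark based on \citet{FC07}. Both fail on long lists. The fault could lie with these two distributions, or with independence itself.

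We decide between these possibilities by considering all distributions of strengths. The answer turns on whether the distribution is allowed to vary with the length of the list.

\subsection{Contribution}

\textbf{First.} We prove that for every sufficiently large $n$ there is a distribution of independent strengths under which the expected share of the $k$-th of $n$ candidates equals $(kH_n)^{-1}$ for every $k\le n$ (Theorem~\ref{thm:exact}). The equality holds on the finite list, from the leader to the last candidate, and no prior is involved. The distribution depends on $n$. It is obtained as a fixed point, and we identify its quantile function up to a factor $1+O(1/\log n)$.

\textbf{Second.} The construction applies to a class of weight sequences that contains the mixture weights of \citet{SB26}, for every lower bound of their prior, and their analogues for truncated power priors (Proposition~\ref{prop:examples}). On a sufficiently long list, the weights that they obtain from random concentration are therefore also produced exactly by independent strengths. Such results do not follow from a count of parameters: for large $n$ divisible by four, there are decreasing weights within $5n2^{-n/2}$ of the harmonic ones that no distribution produces (Proposition~\ref{prop:thin}).

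\textbf{Third.} We prove that the dependence on $n$ cannot be dispensed with. For every fixed distribution, with no condition on moments or tails, the distance $d_n$ from the harmonic weights satisfies $d_n\log n\to\infty$. For every $\varepsilon>0$ it is also at least $(1-\varepsilon)\log\log n/\log n$, except on a set of lengths of logarithmic density zero (Theorem~\ref{thm:lower}). The reason is that a distribution which fits the body of the harmonic profile gives too much to the leaders of most shorter lists.

\textbf{Fourth.} We show that both lower bounds are sharp (Theorem~\ref{thm:sharp}). Pareto strengths of index one give $d_n\sim\log\log n/\log n$. Along a sparse sequence of lengths, $d_n\log n$ can be made to diverge as slowly as desired.

These results concern long lists. We do not compute the threshold in Theorem~\ref{thm:exact}, and we do not settle whether its conclusion holds for every $n$.

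Section~\ref{secEarlier} discusses earlier work, and Section~\ref{secModel} sets up the model. Sections~\ref{secExact} and~\ref{secFixed} treat distributions that do and do not depend on the length of the list, respectively. Section~\ref{secDiscussion} draws conclusions and lists limitations.

\subsection{Notation}

We write $[n]:=\{1,\dots,n\}$ and $H_n:=\sum_{k\in[n]}1/k$, and $x_{(k)}$ stands for the $k$-th largest of $x_1,\dots,x_n$. The variables $Z,Z_1,Z_2,\dots$ are independent unit exponentials, and $T_k$ is a gamma variable with shape $k$ and unit scale, independent of them. The exponential integral is $E_1(x):=\int_x^\infty s^{-1}e^{-s}\,ds$. The total variation distance between probability vectors is $d(\mathbf x,\mathbf y):=\frac12\sum_k|x_k-y_k|=\sum_k(x_k-y_k)^+$. A set $\mathcal B$ of positive integers has \emph{logarithmic density zero} if $\sum_{n\in\mathcal B,\,n\le N}1/n=o(\log N)$.

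\section{\label{secEarlier}Existing Results on Expected Ordered Shares}

Earlier work bears on our question from four directions.

\emph{Dirichlet shares.} The closest work is that of \citet{SB26}. Let $\ell_k(\theta)$ be the expected $k$-th largest share under the Poisson--Dirichlet distribution with parameter $\theta$. The proof of their Proposition~3 shows that
\begin{equation}
\ell_k(\theta)=\theta^{-1}\,\E\big(E_1^{-1}(T_k/\theta)\big), \label{eq:ell}
\end{equation}
and that this sequence sums to one and has a geometric tail. Their \emph{mixture weights} are $g_k(\theta_0):=\int_{\theta_0}^\infty\ell_k(\theta)\theta^{-1}\,d\theta$, and their Theorem~1 gives $g_k(\theta_0)=(k-1)^{-1}\sum_{j<k}\ell_j(\theta_0)$ for $k\ge2$. It follows that $\sum_k|g_k(\theta_0)-1/k|<\infty$. Normalized over the first $n$ positions, the mixture weights are thus within $O(1/\log n)$ of the harmonic weights.

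\emph{Expected order statistics.} Without division by the sum, expected order statistics are linear in the quantile function. Deciding which numbers can occur is then a moment problem \citep{Kadane71,Kadane74,Mallows73,Papadatos16}. Lemma~\ref{lem:target} below solves an easy instance of that linear problem. Proposition~\ref{prop:thin} uses the standard positivity condition for moment sequences, and it reflects the known thinness of moment spaces \citep{KS53}.

\emph{Ratios to the sum.} The ratio of the maximum to the sum has been studied by \citet{OBrien80} and \citet{DW94}. The latter show that its expectation is asymptotic to the ratio of the expectations if the variance is finite or the tail varies regularly with index below $-1$. For sums with tails of index $-1$, see \citet{BY21}. Expected ratios are commonly expressed through Laplace transforms \citep[e.g.,][]{FJT01}, and Lemma~\ref{lem:tilt} is a version of that device.

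\emph{Zipf's law.} The Pareto distribution of index one is the usual sampling counterpart of the sequence $1/k$. \citet{CBP12} stress that samples from it need not follow that sequence at the top ranks. The order of the leader's share under this distribution is a routine calculation, for which we claim no novelty.

\begin{remark}
The results on ratios start from a distribution and describe its shares asymptotically. We know of no earlier solution of the inverse problem for the harmonic weights, which is nonlinear, and of no earlier bound on the best approximation to them over all distributions.
\end{remark}

\section{\label{secModel}Model}

Consider a list of $n\ge2$ candidates with vote shares $V_1,\dots,V_n$. We keep the sorting assumption of \citet{SB26} and replace their Dirichlet assumption by a more general one:

\begin{enumerate}[topsep=2pt,leftmargin=*,label=(\textbf{A\arabic*})]
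\item (sorting) position $k$ is held by the candidate with share $V_{(k)}$;
\item (independent strengths) $V_i=X_i/S$, where $X_1,\dots,X_n$ are independent with a common distribution $F$ on $(0,\infty)$, and $S:=X_1+\dots+X_n$.
\end{enumerate}

\begin{definition}[Profile and harmonic error]
The \emph{profile} of $F$ at length $n$ is the vector $\boldsymbol\pi^{(n)}(F)$ with coordinates $\pi_k^{(n)}(F):=\E(V_{(k)})$. The \emph{harmonic error} of $F$ is $d_n(F):=d(\boldsymbol\pi^{(n)}(F),\mathbf w^{(n)})$, where $w_k^{(n)}:=(kH_n)^{-1}$.
\end{definition}

We abbreviate these to $\pi_k$, $d_n$, and $w_k$ when no confusion can arise. We may take $X_i=q(Z_i)$ for a nondecreasing function $q:(0,\infty)\to(0,\infty)$, the \emph{strength function} of $F$. For $t\ge0$, let $L(t):=\E(e^{-tq(Z)})$, and let $P_t$ be the probability measure on $(0,\infty)$ with density $e^{-y-tq(y)}/L(t)$. The map
\[
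y\mapsto\zeta(y,t):=-\log P_t\big((y,\infty)\big)
\]
is an increasing bijection of $[0,\infty)$. Denote its inverse by $Y(\cdot,t)$, and put
\[
Q(z,t):=q(Y(z,t)),\qquad \Phi(z):=\int_0^\infty L(t)^nQ(z,t)\,dt .
\]

\begin{lemma}[Tilted representation]\label{lem:tilt}
The function $\Phi$ is finite and nondecreasing on $(0,\infty)$, and $\pi_k=\E(\Phi(Z_{(k)}))$ for every $k\in[n]$. Moreover, for $k<n$,
\begin{equation}
\pi_k-\pi_{k+1}=\binom nk\int_0^\infty e^{-kz}(1-e^{-z})^{n-k}\,d\Phi(z). \label{eq:margin}
\end{equation}
\end{lemma}

\begin{proof}
Since $1/S=\int_0^\infty e^{-tS}\,dt$, we have $\pi_k=\int_0^\infty\E(q(Z_{(k)})e^{-tS})\,dt$. Weighting by $e^{-tS}/L(t)^n$ makes the $Z_i$ independent with distribution $P_t$, which is the distribution of $Y(Z,t)$. The integrand therefore equals $L(t)^n\E(Q(Z_{(k)},t))$, and Tonelli's theorem gives the first formula. The function $\Phi$ is nondecreasing because each $Q(\cdot,t)$ is, and it is finite because $\pi_k\le1$. Finally, $\Phi(Z_{(k)})-\Phi(Z_{(k+1)})$ is almost surely the $d\Phi$-measure of the set of points exceeded by exactly $k$ of the $Z_i$. Taking expectations gives (\ref{eq:margin}).
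\end{proof}

\section{\label{secExact}Strengths Adapted to the Length of the List}

Lemma~\ref{lem:tilt} splits the problem in two. We first find a function $p$ for which $\E(p(Z_{(k)}))$ is proportional to the desired weights. We then find a strength function for which $\Phi$ is proportional to $p$. The second step works for the following sequences.

\begin{definition}[Regular sequence]\label{def:regular}
A sequence $(a_k)_{k\ge1}$ is \emph{regular} if there are a constant $A\ge1$ and a twice continuously differentiable function $\psi:\mathbb R\to(0,\infty)$ such that
\[
a_k=\E\big(\psi(-\log T_k)\big)\ge\frac1{Ak}\quad\text{for all }k,\qquad 0<\psi'\le A,\qquad 0\le\psi''\le A\psi',\qquad \psi\psi''\le A .
\]
\end{definition}

\begin{proposition}[Examples]\label{prop:examples}
The following sequences are regular:
\begin{enumerate}
\item[(i)] $a_k=1/k$;
\item[(ii)] $a_k=\int_{\theta_0}^\infty\ell_k(\theta)\theta^{-s}\,d\theta$, for any $\theta_0>0$ and $s\in(0,1]$, and in particular $a_k=g_k(\theta_0)$.
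\end{enumerate}
\end{proposition}

\begin{proof}
(i) Write $\lambda:=e^{-x}$, and let $\psi(x):=\int_0^\infty e^{-c\lambda}(1+c)^{-1}\,dc$. Then $\E(\psi(-\log T_k))=\int_0^\infty(1+c)^{-k-1}\,dc=1/k$. Differentiating and integrating by parts, we obtain
\[
\psi'(x)=\int_0^\infty\frac{c\lambda e^{-c\lambda}}{1+c}\,dc=\int_0^\infty\frac{e^{-c\lambda}}{(1+c)^2}\,dc,\qquad
\psi''(x)=\int_0^\infty\frac{c\lambda e^{-c\lambda}}{(1+c)^2}\,dc .
\]
Thus $0<\psi''\le\psi'\le1$ and $\psi''\le\lambda\psi$. The inequality $1+c\ge2\sqrt c$ gives $\psi\le\lambda^{-1/2}$, whence $\psi\psi''\le1$.

(ii) Let $\chi(x):=E_1^{-1}(e^{-x})$, $\tau_0:=\log\theta_0$, and $b:=\theta_0^{-s}$. By (\ref{eq:ell}), $a_k=\E(\psi(-\log T_k))$ for
\[
\psi(x):=\int_{\tau_0}^\infty e^{-s\tau}\chi(x+\tau)\,d\tau .
\]
We have $\chi'=\chi e^{\chi}E_1(\chi)=\E(\chi/(\chi+Z))$. Hence $\chi'$ is increasing, and Jensen's inequality gives $\chi/(\chi+1)\le\chi'<1$. In consequence, $\psi$ is convex and $0<\psi'\le b/s$. With $\chi$ and $\chi'$ evaluated at $x+\tau_0$,
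\[
\psi''=s\psi'-b\chi'\le\min\Big\{\psi',\frac b{\chi+1}\Big\},\qquad \psi\le\frac{b(\chi+1)}{s^2},
\]
so that $\psi\psi''\le b^2/s^2$. Lastly, keeping only $\tau\ge\log T_k$ in the integral gives
\[
\psi(-\log T_k)\ge\chi(0)\max\{\theta_0,T_k\}^{-s}\ge\frac{\chi(0)}{1+\theta_0+T_k}.
\]
By Jensen's inequality, $a_k\ge\chi(0)/(1+\theta_0+k)$.
\end{proof}

Fix a regular sequence. Rescaling $\psi$ affects neither regularity nor the normalized weights, so we assume that $\psi'\le1$, enlarging $A$ if necessary. In this section, $C$ denotes positive constants that depend only on $\psi$ and $A$ and may change from line to line. Define
\begin{equation}
p(y):=\E\big(\psi(y-\log T_{n+1})\big)\quad(y\ge0),\qquad h:=a_1+\dots+a_n\ge\frac{\log n}A. \label{eq:target}
\end{equation}

\begin{lemma}[Target function]\label{lem:target}
For every $k\in[n]$, $\E(p(Z_{(k)}))=a_k$, and so $n\E(p(Z))=h$. Moreover,
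\[
np(0)\ge\frac1{2A},\qquad 0<p'\le1,\qquad p''\ge0,\qquad (p+1)p''\le Cp' .
\]
\end{lemma}

\begin{proof}
The variable $e^{-Z_{(k)}}$ has the beta distribution with parameters $k$ and $n+1-k$. Its product with $T_{n+1}$ is therefore distributed as $T_k$, which proves the first claim. Next, $p(0)=a_{n+1}\ge1/(2An)$. The inequalities $0<p'\le1$ and $0\le p''\le Ap'$ are inherited from $\psi$.

It remains to show that $pp''\le Cp'$. Write $p(y)=\E(\psi(x+\eta))$, where $x:=y-\log(n+1)$ and $\eta:=\log((n+1)/T_{n+1})$. We have $\E|\eta|\le\E(e^\eta+e^{-\eta})\le3$, and $\Pr(\eta\ge-1)\ge1/2$ by Markov's inequality. If $x\le0$, then $p(y)\le\psi(0)+3$, which suffices. If $x>0$, then $p'(y)\ge\psi'(-1)/2$, while for an independent copy $\tilde\eta$ of $\eta$,
\[
p(y)p''(y)\le\E\big((\psi(x+\eta)+|\eta-\tilde\eta|)\,\psi''(x+\eta)\big)\le7A. \qedhere
\]
\end{proof}

We look for the strength function in the set
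\[
\mathcal Q:=\big\{q:[0,\infty)\to(0,\infty)\text{ Lipschitz}\ :\ q(0)=p(0),\ \ \tfrac12p'\le q'\le2p'\text{ a.e.}\big\}.
\]
Fix $q\in\mathcal Q$ and a version of $q'$ that obeys these bounds everywhere. Note that $q$ is strictly increasing and that $p/2\le q\le2p$.

Let $m(t)$ and $v(t)$ be the mean and the variance of $q$ under $P_t$. For $z>0$, let $m^+(z,t)$ and $v^+(z,t)$ be its conditional mean and variance on the interval $(Y(z,t),\infty)$, which has probability $e^{-z}$. Let $m^-$ and $v^-$ be those on the complement. Put
\begin{gather*}
D:=m^+-m>0,\qquad \omega:=m^+-Q>0,\qquad r:=q'(Y)\,\partial_zY,\qquad J:=\int_0^\infty L(t)^n\,dt,\\
\beta:=nm+\frac{v-v^+}{D},\qquad R(z,t):=\frac{D(z,0)}{D(z,t)} .
\end{gather*}
Thus $r=\partial_zQ$ almost everywhere.

The functions $\zeta$, $Y$, and $D$ are continuously differentiable. Differentiation under the integral sign gives $L'=-mL$ and $m'=-v$. It also shows that, \emph{when $y=Y(z,t)$ is held fixed},
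\begin{equation}
\frac{\partial\zeta}{\partial t}=D\qquad\text{and}\qquad\frac{\partial D}{\partial t}=v-v^+. \label{eq:fixedy}
\end{equation}
Since $m^+(z,t)=e^z\int_z^\infty Q(s,t)e^{-s}\,ds$, we have $\partial_zD=\omega$. Hence, in the variables $(z,t)$,
\begin{equation}
\partial_tY=-D\,\partial_zY\qquad\text{and}\qquad\partial_t\log D=\frac{v-v^+}D-\omega. \label{eq:fixedz}
\end{equation}

\begin{lemma}[Uniform estimates]\label{lem:est}
For every $q\in\mathcal Q$, $z>0$, and $t\ge0$:
\begin{enumerate}
\item[(i)] $0<r(z,t)\le2p'(z)$ and $D(z,0)\le2\min\{z,p(z)+1\}$;
\item[(ii)] $L(t)^n\le e^{-t/(2A)}$, and $\int_0^\infty(1+ht)(1+t)^8L(t)^n\,dt\le C/h$, so that $J\le C/h$;
\item[(iii)] $|R\beta-1/J|\le C(1+ht)(1+t)^8$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $y:=Y(z,t)$. Convexity of $p$ gives $q(y+Z)-q(y)\ge p'(y)Z/2$. Therefore
\[
\partial_zY=\frac1{\partial_y\zeta}=\E\big(e^{-t(q(y+Z)-q(y))}\big)\le\frac1{1+tp'(y)/2}.
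\]
In particular, $y\le z$. Since $p'$ is nondecreasing and at most one,
\[
r(z,t)\le\min\{2p'(z),\rho(t)\},\qquad\text{where}\qquad\rho(t):=\frac4{2+t}.
\]
Hence $\omega\le2$, and $D(z,0)=\int_0^z\omega(s,0)\,ds\le2z$. Also, $D(z,0)\le\E(q(z+Z))\le2(p(z)+1)$.

(ii) Let $W(s):=Q(z+s,t)-Q(z,t)$. Then $\E(W(Z))=\omega$, and integration by parts gives
\begin{equation}
v^++\omega^2=\E\big(W(Z)^2\big)=2\E\big(W(Z)W'(Z)\big)\le2\rho\,\omega. \label{eq:overshoot}
\end{equation}
The same argument at $z=0$ yields $-m'=v\le2\rho m$. Consequently,
\begin{equation}
m(t)\ge m(0)(1+t/2)^{-8}\qquad\text{and}\qquad0\le m(0)-m(t)\le4m(0)t. \label{eq:mean}
\end{equation}
Here $h/2\le nm(0)\le2h$, and $m(0)\le2a_1$. Moreover, $nm(t)\ge nq(0)\ge1/(2A)$. Since $L(t)^n=\exp(-n\int_0^tm)$, this proves the first bound in (ii). With $c:=\frac12(2/3)^8$, it also follows that
\[
L(t)^n\le e^{-cht}\quad\text{for }t\le1,\qquad L(t)^n\le e^{-ch-(t-1)/(2A)}\quad\text{for }t\ge1.
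\]
Integration gives the second bound.

(iii) Let $u:=e^{-z}$ and $G:=m^+-m^-$. Then $G\ge\omega$, $D=(1-u)G$, and $m=m^-+uG$. Splitting the variance between the two intervals, we obtain
\[
\frac{v-v^+}D=\frac{v^--v^+}G+uG .
\]
On the lower interval, $q$ takes values in $[0,Q]$, so $v^-\le m^-(Q-m^-)\le m^-G$. Together with (\ref{eq:overshoot}), this gives
\[
\omega-2\rho\le\frac{v-v^+}D\le m .
\]
Hence $|\beta-nm|\le C$. By (\ref{eq:fixedz}), we also have $-2\rho\le\partial_t\log D\le m$. Therefore $L(t)\le R\le(1+t/2)^8$, and $|R-1|\le Ct(1+t)^7$.

Next, $L(t)\ge e^{-tm(0)}$ implies $1/J\le nm(0)\le2h$. Since $\int_0^\infty nmL^n\,dt=1$, it follows from (\ref{eq:mean}) and (ii) that
\[
0\le nm(0)-\frac1J=\frac1J\int_0^\infty n\big(m(0)-m(t)\big)L^n\,dt\le16h^2\int_0^\infty tL^n\,dt\le C .
\]
The claim follows by applying these bounds and (\ref{eq:mean}) to the four terms in
\[
R\beta-1/J=R(\beta-nm)+(R-1)nm+n(m-m(0))+(nm(0)-1/J). \qedhere
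\]
\end{proof}

The map from $q$ to $\Phi$ is smoothing, so we cannot invert it by treating it as a perturbation of a multiple of the identity. Instead we differentiate, as one does with a Volterra equation of the first kind. Define
\[
\varphi(z):=\int_0^\infty L^nr\,dt,\qquad \mathcal E_q(z):=\int_0^\infty L^n\Big(R\beta-\frac1J\Big)r\,dt .
\]
By Tonelli's theorem, $\Phi(z)=Jp(0)+\int_0^z\varphi$. By Lemma~\ref{lem:est},
\begin{equation}
0<\varphi\le2J\qquad\text{and}\qquad|\mathcal E_q|\le\frac Ch\,p'. \label{eq:small}
\end{equation}

\begin{lemma}[Inversion formula]\label{lem:inv}
For every $q\in\mathcal Q$, the function $\varphi$ is locally absolutely continuous on $(0,\infty)$, and almost everywhere
\begin{equation}
q'(z)=D(z,0)\varphi'(z)+\frac{\varphi(z)}J+\mathcal E_q(z). \label{eq:inv}
\end{equation}
Moreover, if $q_j\to q$ in $\mathcal Q$ uniformly on compact sets, then $\mathcal E_{q_j}(z)\to\mathcal E_q(z)$ for every $z>0$.
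\end{lemma}

\begin{proof}
Fix any $y>0$. Since $q$ is strictly increasing, $\zeta(y,t)$ increases strictly from $y$ to infinity with $t$. For $z\ge y$, let $\tau(z,y)$ be the solution of $\zeta(y,\tau)=z$, and put $K(z,y):=L(\tau)^n/D(z,\tau)$. By (\ref{eq:fixedz}), the substitution $y=Y(z,t)$ turns $L^nr\,dt$ on $[0,\infty)$ into $K(z,y)q'(y)\,dy$ on $(0,z]$. Thus,
\begin{equation}
\varphi(z)=\int_0^zKq'\,dy,\qquad\mathcal E_q(z)=\int_0^zK\Big(R\beta-\frac1J\Big)q'\,dy, \label{eq:kernel}
\end{equation}
with $R$ and $\beta$ evaluated at $(z,\tau(z,y))$. By (\ref{eq:fixedy}), we have $\partial_z\tau=1/D$ and
\[
\partial_zK=-\frac{K\beta}{D(z,\tau)}=-\frac{KR\beta}{D(z,0)},\qquad K(y,y)=\frac1{D(y,0)} .
\]
For $0<z_1<z_2$, Fubini's theorem now gives
\[
\varphi(z_2)-\varphi(z_1)=\int_{z_1}^{z_2}\frac1{D(z,0)}\Big(q'(z)-\int_0^zKR\beta\,q'\,dy\Big)dz .
\]
The double integral converges absolutely by Lemma~\ref{lem:est}. Its inner integral equals $\varphi/J+\mathcal E_q$, which proves (\ref{eq:inv}).

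For the last claim, fix $z>0$ and $\delta\in(0,z)$. The quantities $L$, $m$, $v$, $\zeta$, $m^+$, and $v^+$, viewed as functions of $(y,t)$, are continuous functions of integrals of $q(s)^ie^{-s-tq(s)}$, where $i\le2$. By dominated convergence, they converge locally uniformly as $j\to\infty$, and $J$ converges as well. The functions $\tau(z,\cdot)$ are monotone and converge pointwise to a continuous limit, hence uniformly on $[\delta,z]$. So the kernels $K(R\beta-1/J)$ converge uniformly on $[\delta,z]$. The derivatives $q_j'$ are uniformly bounded and converge weakly to $q'$. Therefore the part of $\mathcal E_{q_j}(z)$ in (\ref{eq:kernel}) that comes from $y\ge\delta$ converges.

The remaining part comes from $t>\tau(z,\delta)$. By Lemma~\ref{lem:est}, its absolute value is at most
\[
C\int_{\tau(z,\delta)}^\infty(1+ht)(1+t)^8e^{-t/(2A)}\,dt .
\]
This bound converges as $j\to\infty$, and its limit tends to zero as $\delta\to0$.
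\end{proof}

\begin{theorem}[Exact weights]\label{thm:exact}
Let $(a_k)$ be a regular sequence. For every sufficiently large $n$ there is a distribution $F_n$ on $(0,\infty)$ such that
\[
\pi_k^{(n)}(F_n)=\frac{a_k}{a_1+\dots+a_n}\qquad\text{for every }k\in[n].
\]
Its strength function satisfies $|q/p-1|\le C/\log n$, where $p$ is given by (\ref{eq:target}). In particular, for every sufficiently large $n$, the harmonic weights $\mathbf w^{(n)}$ are exactly the profile of some distribution of independent strengths.
\end{theorem}

\begin{proof}
For $q\in\mathcal Q$, define
\[
(\Psi q)(z):=p(z)+\int_0^z\big(JD(s,0)p''(s)+\mathcal E_q(s)\big)\,ds ,
\]
where $J$ and $D$ are those of $q$. By Lemmas~\ref{lem:target} and~\ref{lem:est} and by (\ref{eq:small}),
\begin{equation}
|(\Psi q)'-p'|\le\frac Ch\,p'. \label{eq:selfmap}
\end{equation}
Since $h\ge(\log n)/A$, the map $\Psi$ sends $\mathcal Q$ into itself for all large $n$.

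The set $\mathcal Q$ is nonempty and convex. By the Arzel\`a--Ascoli theorem, it is compact in the metrizable topology of uniform convergence on compact sets. The map $\Psi$ is continuous by Lemma~\ref{lem:inv} and dominated convergence. A continuous self-map of a nonempty compact convex subset of a locally convex space has a fixed point \citep[the Schauder--Tychonoff theorem;][Theorem~5.28]{Rudin91}. Let $q=\Psi q$.

Then $q'-\mathcal E_q=p'+JD(z,0)p''$. Comparing this with (\ref{eq:inv}), we find that $\Delta:=\varphi-Jp'$ satisfies $D(z,0)\Delta'=-\Delta/J$ almost everywhere. Hence, for every $z>0$,
\[
\Delta(z)=\Delta(1)\exp\Big(\int_z^1\frac{ds}{JD(s,0)}\Big).
\]
Because $D(s,0)\le2s$, the exponential is unbounded as $z\to0$. But $\Delta$ is bounded by (\ref{eq:small}), so it vanishes identically. Thus $\varphi=Jp'$ and $\Phi=Jp$.

By Lemmas~\ref{lem:tilt} and~\ref{lem:target}, the distribution of $q(Z)$ has $\pi_k=Ja_k$. These numbers sum to one, so $J=1/h$. The bound on $q/p$ follows by integrating (\ref{eq:selfmap}), and the last claim follows from Proposition~\ref{prop:examples}(i).
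\end{proof}

\begin{remark}
For the harmonic weights, the target function is
\[
p(y)=\int_0^\infty\frac{dc}{(1+c)(1+ce^{-y})^{n+1}} .
\]
It is close to $e^y/n$ when $e^y$ is much smaller than $n$, and its slope is close to one when $e^y$ is much larger. Thus $F_n$ resembles a Pareto distribution of index one whose tail becomes exponential at about the strength of the leader.
\end{remark}

One might expect $n-1$ equations in an unknown distribution to be solvable as a matter of course. The next result shows that they are not, even very close to the harmonic weights.

\begin{proposition}[Nearby weights]\label{prop:thin}
For every sufficiently large $n$ divisible by four, there is a probability vector $\mathbf x$ with positive, strictly decreasing coordinates such that $d(\mathbf x,\mathbf w^{(n)})\le5n2^{-n/2}$ and $\mathbf x$ is neither the profile of any distribution nor a mixture of such profiles.
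\end{proposition}

\begin{proof}
Write $n=4l$, and consider the linear functional
\[
\mathcal L(\mathbf x):=\sum_{j=0}^{2l}(-1)^j\binom{2l}j\binom n{l+j}^{-1}(x_{l+j}-x_{l+j+1}).
\]
By (\ref{eq:margin}), with $u:=e^{-z}$, every profile satisfies
\[
\mathcal L(\boldsymbol\pi)=\int_0^\infty\big(u(1-u)(1-2u)^2\big)^l\,d\Phi(z)\ge0 .
\]
By Lemma~\ref{lem:target}, the same formula holds for $\mathbf w^{(n)}$ with $p/H_n$ in place of $\Phi$. Since $p'\le1$ and $u(1-u)(1-2u)^2\le1/16$, we obtain $\mathcal L(\mathbf w^{(n)})\le16^{1-l}$.

Let $\varepsilon:=17\cdot4^{-l}$. Add $\pm\varepsilon/2$ to the first $2l$ harmonic weights and subtract the same number from the others. This changes only the middle margin. It changes $\mathcal L$ by $\varepsilon\binom{2l}l/\binom{4l}{2l}$ in absolute value, which is at least $17\cdot16^{-l}$, because $\binom{4l}{2l}=\sum_i\binom{2l}i^2\le4^l\binom{2l}l$. One choice of sign therefore makes $\mathcal L$ negative. The distance moved is $n\varepsilon/4$, and for large $n$ the coordinates remain positive and strictly decreasing.
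\end{proof}

\section{\label{secFixed}Strengths with a Fixed Distribution}

We now require one distribution to serve all lengths. The lower bounds rest on two lemmas. The first shows that a nearly harmonic profile forces the strength function to be nearly proportional to $e^y$, as it is for the Pareto distribution of index one. The second shows that such a strength function favors the leader.

\begin{lemma}[Body of the distribution]\label{lem:body}
Fix any $\delta\in(0,1)$. If $n$ exceeds a threshold depending only on $\delta$, then for every $F$ there is $c>0$ such that
\[
\int_0^{(1-\delta)\log n}\big|c\,e^{-y}q(y)-1\big|\,dy\le6H_nd_n(F)+1 .
\]
\end{lemma}

\begin{proof}
Let $f(u):=q(-\log u)$ and $U_k:=e^{-Z_{(k)}}$. Then $X_{(k)}=f(U_k)$, and $U_k$ is the $k$-th smallest of $n$ independent uniform variables. Put $\gamma:=n^{-\delta/3}$, and let $\Omega$ be the event that
\[
(1-\gamma)k/n\le U_k\le(1+\gamma)k/n\qquad\text{for every }k\in[n]\text{ with }k\ge n^\delta/2 .
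\]
By Chernoff's bounds for the binomial distribution, each of these inequalities fails with probability at most $e^{-\gamma^2k/4}$. Hence $\Pr(\Omega^c)\le n^{-2}$ for large $n$. Let $b:=\E(\mathbf 1_\Omega/S)$ and $c:=nH_nb$. Note that $0<b<\infty$, as $S$ is bounded away from zero on $\Omega$.

For $u\in[n^{\delta-1},1)$, set $i:=\lfloor nu/(1+\gamma)\rfloor$ and $j:=\lceil nu/(1-\gamma)\rceil$. On $\Omega$ we have $X_{(i)}\ge f(u)$, and $X_{(j)}\le f(u)$ if $j\le n$. Therefore $\pi_i\ge bf(u)$, and $\pi_j\le bf(u)+n^{-2}$ if $j\le n$. Both $n/i$ and $n/j$ equal $(1+O(\gamma))/u$. Writing $e_k:=H_n|\pi_k-w_k|$, we obtain
\begin{align*}
cf(u)-1/u&\le ne_i+O(\gamma/u),\\
1/u-cf(u)&\le ne_j+O(\gamma/u)+H_n/n\qquad\text{if }j\le n .
\end{align*}
If $j>n$, then $u>1-\gamma$, and the left-hand side of the second inequality is at most $2$. Each value of $i$ is taken on an interval of length at most $2/n$, and each value of $j$ on one of length at most $1/n$. Hence
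\[
\int_{n^{\delta-1}}^1|cf(u)-1/u|\,du\le3\sum_{k=1}^ne_k+O(\gamma\log n)=6H_nd_n+o(1),
\]
uniformly in $F$. The substitution $u=e^{-y}$ completes the proof.
\end{proof}

\begin{lemma}[Excess share of the leader]\label{lem:leader}
Fix any $\eta\in(0,1/7)$, and let $n$ exceed a threshold depending only on $\eta$. Put $\Lambda:=\log n$. Suppose that for some $c>0$ the function $\kappa(y):=c\,e^{-y}q(y)$ satisfies
\begin{equation}
\int_0^{\Lambda+\log\Lambda}|\kappa-1|\,dy\le\eta\Lambda\qquad\text{and}\qquad\int_\Lambda^{\Lambda+\log\Lambda}|\kappa-1|\,dy\le\eta\log\Lambda. \label{eq:window}
\end{equation}
Then $d_n(F)\ge(1-7\eta)\log\log n/\log n$.
\end{lemma}

\begin{proof}
Let $B(y):=\int_0^y\kappa$. Given $Z_{(1)}=y$, the leader has strength $e^y\kappa(y)/c$, and the total strength of the others has expectation $(n-1)B(y)/(c(1-e^{-y}))$. For $y\ge\Lambda$, that expectation is at most $nB(y)/c$. The density of $Z_{(1)}$ is $ne^{-y}(1-e^{-y})^{n-1}$. By Jensen's inequality,
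\[
\pi_1\ge\int_\Lambda^\infty(1-e^{-y})^{n-1}\frac{\kappa(y)}{B(y)+\kappa(y)e^y/n}\,dy
\ge\int_\Lambda^\infty(1-ne^{-y})\frac{\min\{\kappa(y),1\}}{B(y)+e^y/n}\,dy .
\]
Restrict the integral to $\Lambda+\log(1/\eta)\le y\le\Lambda+\log(\eta\Lambda)$. There $ne^{-y}\le\eta$ and $e^y/n\le\eta\Lambda$. For large $n$, the first condition in (\ref{eq:window}) gives $B(y)\le(1+2\eta)\Lambda$ on this interval. The second shows that the integral of $\min\{\kappa,1\}$ over it is at least $(1-2\eta)\log\Lambda$. Therefore
\[
\pi_1\ge\frac{(1-\eta)(1-2\eta)}{1+3\eta}\cdot\frac{\log\Lambda}\Lambda\ge(1-6\eta)\frac{\log\Lambda}\Lambda .
\]
The claim follows from $d_n\ge\pi_1-1/H_n\ge\pi_1-1/\Lambda$.
\end{proof}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $F$ be any distribution on $(0,\infty)$. Then:
\begin{enumerate}
\item[(i)] $d_n(F)\log n\to\infty$ as $n\to\infty$, and in particular the profile of $F$ is harmonic for at most finitely many $n$;
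\item[(ii)] for every $\varepsilon\in(0,1)$, the set
\[
\mathcal B:=\Big\{n\ge3\ :\ d_n(F)<(1-\varepsilon)\frac{\log\log n}{\log n}\Big\}
\]
has logarithmic density zero.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Suppose that $H_nd_n$ is bounded along a subsequence. By Lemma~\ref{lem:body} with $\delta=1/2$, there are a constant $M$ and numbers $c_n>0$ such that, along that subsequence,
\[
\int_0^{(\log n)/2}|c_ne^{-y}q(y)-1|\,dy\le M .
\]
For large $n$, this implies $1\le c_n\int_0^{M+1}e^{-y}q(y)\,dy\le2M+1$. Hence a further subsequence of $(c_n)$ converges to some $c\in(0,\infty)$. By Fatou's lemma, $\int_0^\infty|ce^{-y}q(y)-1|\,dy\le M$. Thus (\ref{eq:window}) holds with $\eta=1/14$ for \emph{all} large $n$. Lemma~\ref{lem:leader} then gives $d_n\log n\ge\frac12\log\log n$ for all large $n$, a contradiction.

(ii) We may assume that $\mathcal B$ is infinite. It is enough to prove that $\sum_{n\in\mathcal B,\,n\le N}1/n=o(\log N)$ as $N\to\infty$ within $\mathcal B$, since the sum changes only at such $N$. Fix any $\delta\in(0,1/3)$, put $\eta:=\varepsilon/7$, and take a large $N\in\mathcal B$. Lemma~\ref{lem:body}, applied at length $N$, provides a function $\kappa(y)=ce^{-y}q(y)$ with
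\begin{equation}
\int_0^{(1-\delta)\log N}|\kappa-1|\,dy\le7\log\log N. \label{eq:budget}
\end{equation}

Let $\mathcal B':=\mathcal B\cap[N^\delta,N^{1-2\delta}]$ and $I_n:=[\log n,\log n+\log\log n]$. For $n\in\mathcal B'$, the interval $I_n$ lies in the range of integration in (\ref{eq:budget}), and the first condition in (\ref{eq:window}) holds. By Lemma~\ref{lem:leader}, the second must fail. Hence
\[
\int_{I_n}|\kappa-1|\,dy>\eta\log\log n\ge\frac\eta2\log\log N .
\]
Multiply by $1/n$ and sum over $\mathcal B'$. A point $y$ belongs to $I_n$ only if $e^y/\log N\le n\le e^y$, and the reciprocals of these $n$ sum to at most $2\log\log N$. By (\ref{eq:budget}),
\[
\frac\eta2\log\log N\sum_{n\in\mathcal B'}\frac1n\le14(\log\log N)^2 .
\]
The integers $n\le N$ outside $[N^\delta,N^{1-2\delta}]$ have reciprocals summing to at most $3\delta\log N+2$. Thus $\sum_{n\in\mathcal B,\,n\le N}1/n\le3\delta\log N+O(\log\log N)$, and $\delta$ is arbitrary.
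\end{proof}

To show that these bounds are attained, we use two standard inequalities for independent nonnegative variables $X_1,\dots,X_n$. The first is that of \citet{Harris60}: $\E(fg)\le\E(f)\E(g)$ whenever $f$ and $g$ are nonnegative functions of these variables, with $f$ nondecreasing and $g$ nonincreasing in each of them. The second is the lower-tail bound $\Pr(S\le\E(S)-x)\le\exp\big(-x^2/(2\sum_i\E(X_i^2))\big)$ for $x>0$ \citep{Maurer03}.

\begin{theorem}[Sharpness]\label{thm:sharp}
\leavevmode
\begin{enumerate}
\item[(i)] For the Pareto distribution $F(x)=1-1/x$, $x\ge1$, we have $d_n(F)\sim\log\log n/\log n$.
\item[(ii)] For every sequence $b_n\to\infty$ there is a distribution $F$ such that $d_n(F)\log n\le b_n$ for infinitely many $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $X_1,\dots,X_n$ be independent Pareto variables, where $n\ge3$. Put $\bar X_i:=\min\{X_i,n\}$, and let $\bar S$ be the sum of the $\bar X_i$. Then $\bar S\ge n$, $\mu:=\E(\bar S)=n(1+\log n)\ge nH_n$, and $\sum_i\E(\bar X_i^2)\le2n^2$. Take expectations in the identity
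\[
\frac1{\bar S}=\frac1\mu-\frac{\bar S-\mu}{\mu^2}+\frac{(\bar S-\mu)^2}{\mu^2\bar S},
\]
and split the last term according to whether $\bar S\ge\mu/2$. By the lower-tail bound,
\[
n\E(1/\bar S)\le\frac1{H_n}+\frac4{(1+\log n)^3}+e^{-(1+\log n)^2/16}=:\sigma_n=\frac1{H_n}+O\Big(\frac1{(\log n)^3}\Big).
\]
For $k\ge2$ we have $\E(X_{(k)})=n/(k-1)$. Both $X_{(k)}/S$ and $\bar X_{(k)}/\bar S$ are at most $X_{(k)}/\bar S$, whose expectation is at most $\sigma_n/(k-1)$ by Harris's inequality. Thus, for the original and the truncated strengths alike,
\begin{equation}
d_n\le\pi_1+\sum_{k=2}^n\Big(\frac{\sigma_n}{k-1}-\frac1{kH_n}\Big)\le\pi_1+O\Big(\frac1{\log n}\Big). \label{eq:upper}
\end{equation}

(i) Put $M:=n\log n$. Then $\Pr(X_{(1)}>M)\le1/\log n$ and $\E(\min\{X_{(1)},M\})\le n(1+\log\log n)$. Harris's inequality gives $\pi_1\le1/\log n+\sigma_n(1+\log\log n)$. The upper bound now follows from (\ref{eq:upper}). The lower bound is Lemma~\ref{lem:leader} with $\kappa\equiv1$.

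(ii) The truncated strengths have $\pi_1\le\sigma_n$, so their harmonic error at length $n$ is $O(1/\log n)$ by (\ref{eq:upper}). Take integers with $n_1\ge3$ and $n_{j+1}\ge n_j^2$. Define $X_i^*:=n_j$ if $X_i\in(n_j,n_j^2)$ for some $j$, and $X_i^*:=X_i$ otherwise. Let $F$ be the distribution of $X_1^*$.

Fix $n=n_j$. Put $X_i':=\min\{X_i^*,n\}$, and let $S'$ be the sum of the $X_i'$. With probability at least $1-1/n$, all $X_i$ are below $n^2$, and then $X_i^*=X_i'$ for all $i$. Moreover, $X_i'\le\bar X_i$ and
\[
\E(\bar X_i-X_i')\le M_j:=\sum_{l<j}\log n_l .
\]
The ordered share vectors of $(X_i')$ and $(\bar X_i)$ both dominate $(X'_{(k)}/\bar S)_k$ coordinatewise. Their distance is therefore at most $(\bar S-S')/\bar S$. Since $\bar S-\bar X_1\le\bar S\le3(\bar S-\bar X_1)$, independence gives
\[
\E\Big(\frac{\bar S-S'}{\bar S}\Big)\le nM_j\,\E\Big(\frac1{\bar S-\bar X_1}\Big)\le3M_j\sigma_n .
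\]
Hence $d_{n_j}(F)\log n_j\le C(1+M_j)$ for an absolute constant $C$. As $M_j$ depends only on $n_1,\dots,n_{j-1}$, we can choose the $n_j$ successively so that $b_{n_j}\ge C(1+M_j)$.
\end{proof}

\begin{remark}
The normalized mixture weights $g_k(\theta_0)$ are within $O(1/\log n)$ of the harmonic weights (Section~\ref{secEarlier}). Theorems~\ref{thm:lower} and~\ref{thm:sharp} therefore remain true if the error is measured from the mixture weights instead.
\end{remark}

\section{\label{secDiscussion}Discussion}

On a sufficiently long list, harmonic weights do not require random concentration. Independent strengths produce them exactly, so the residual error found by \citet{SB26} can be reduced to zero. Independent strengths also reproduce the mixture weights. Agreement of expected shares with either set of weights at one such length is thus no evidence that concentration varies between lists.

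What independent strengths do require is a distribution that changes with the length of the list. The sparse regime of \citet{SB26} has this feature, since its Dirichlet parameter is $\theta/n$, whereas their lognormal benchmark does not. They observe numerically that the benchmark moves away from the harmonic weights as lists grow. Theorems~\ref{thm:lower} and~\ref{thm:sharp} show how much could be gained by choosing another fixed distribution. The error can be made to vanish, but at almost all lengths, in the sense of logarithmic density, it is at best $(1+o(1))\log\log n/\log n$. This is larger by an unbounded factor than the error of the mixture weights.

The analysis has several limitations. First, the small parameter in the proof of Theorem~\ref{thm:exact} is $1/\log n$, so the threshold that the proof would yield lies far beyond the length of any actual list. A gamma distribution solves the case $n=2$ \citep{SB26}, and we leave the intermediate lengths open. Second, $F_n$ is not given in closed form, and we make no claim that it is unique or that it describes electoral returns. Third, the lower bounds of Theorem~\ref{thm:lower} are asymptotic and use independence; they are not asserted for mixtures of distributions. Fourth, the interpretation of ranks as list positions relies on Assumption \textbf{A1}.

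\end{document}
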